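\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\pa}{pa}

\begin{document}

\title{The Accuracy--Wear Law of Event-Triggered Consensus Tracking for Lipschitz Strict-Feedback Multiagent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much actuator wear a causal controller must accept in consensus tracking. The followers are $n$th-order strict-feedback systems with unknown globally Lipschitz nonlinearities and bounded disturbances in every channel. The leader has bounded output and speed, and one scalar is relayed along a spanning tree. Wear is the rainflow fatigue damage of the input, and the benchmark is the best input that keeps the error within $\eps$ knowing the model and the future. A causal controller may have error $K\eps$, but must do no more damage than the benchmark amplified $R$ times, up to a fixed allowance of $O(1)$ cycles of size $O(\eps)$ per unit time. We prove that, as $\eps\to0$, the least such $R$ is infinite for $K<2$, has exact order $\eps^{-n/m}$ for $2m<K<2m+2$, $m=1,2,\dots$, and is bounded if and only if $K$ grows at least like $\ln(1/\eps)$. A model-free event-triggered output feedback attains these orders for all convex fatigue laws at once, on every time interval after start-up. For $2<K=O(\ln(1/\eps))$ it answers one load change with $O(\ln(1/\eps))$ updates, whereas fixed, relative and switched thresholds acting on a continuous signal need $\Omega(1/\eps)$ in the worst case whenever their $R$ is finite. On a fixed graph the logarithmic law also holds without relaying, if each follower is compared with the benchmarks of itself and its ancestors.
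\end{abstract}

\section{Introduction}

In consensus tracking, the followers of a multiagent system (MAS) reproduce the output of a leader despite unknown dynamics and disturbances. Accurate tracking calls for fast feedback, and fast feedback wears actuators out. Longer actuator life is therefore a standard reason for event-triggered control, which changes the input only when a condition on the measurements is met \cite{astrom,tabuada,girard}.

For uncertain nonlinear systems, Xing \emph{et al.} \cite{xing} analyzed fixed, relative and switched thresholds. Wang \emph{et al.} \cite{source} brought them to observer-based consensus tracking and posed the problem of evaluating them by update frequency, resource use and lifespan. Their evaluation consists of trigger counts in one simulation. The later work \cite{wang26} adds actuation wear to a performance index, again computed from simulations. Model-free funnel designs guarantee an error bound with held inputs \cite{lanza,schaa}. These results do not say how much wear is avoidable.

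Comparison with the best decision in hindsight gives that question a meaning. Such comparisons are known for linear systems with quadratic costs \cite{goel}. Logarithmic ratios are known for the number of updates in bandwidth allocation \cite{barnoy} and in tracking without dynamics \cite{yi}. Granting the causal side a looser constraint is the resource augmentation of \cite{sleator}. For one integrator, finding the least varying input within a tube in hindsight is the taut string problem \cite{davies}. To our knowledge, the trade-off between accuracy and fatigue has not been determined for the systems of \cite{source}.

We determine it for globally Lipschitz followers with bounded disturbances and a leader of bounded output and speed. Let $K$ be the factor lost in accuracy and $R$ the factor lost in fatigue amplitude, up to a fixed additive allowance (Definition~\ref{def}). The contributions are the following.
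\begin{itemize}
\item With one relayed scalar per follower, a model-free event-triggered controller achieves $K=(2+\eta)m$ and $R=O(\eps^{-n/m})$, for any integer $m\ge1$ and $\eta\in(0,1]$ (Theorem~\ref{upper}).
\item For fixed $K<2m+2$, no causal controller has a smaller order of $R$, even if it is centralized and knows the model and the state. A bounded $R$ costs exactly a logarithmic factor in accuracy (Theorem~\ref{lower}, Corollary~\ref{law}).
\item When applied to a continuous control signal, none of the three threshold strategies combines a finite $R$ with a small number of updates (Theorem~\ref{static}).
\item With relative output measurements only, a logarithmic loss in accuracy still gives a bounded wear factor against the benchmarks of a follower and its ancestors. The constants then depend on the depth of the graph (Theorem~\ref{network}).
\end{itemize}

Section~\ref{prelim} sets up the model and the problem. Section~\ref{design} contains the controller and the theorems. Section~\ref{example} works out the second-order case, and Section~\ref{conclusion} concludes.

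\section{Preliminaries and Problem Formulation}\label{prelim}

\subsection{System Model}
Following \cite{source}, agent $0$ is a leader with output $y_0=y_r$, and follower $i\in\{1,\dots,N\}$ obeys
\begin{equation}\label{plant}
\dot x_{i,j}=x_{i,j+1}+f_{i,j}(x_{i,1},\dots,x_{i,j})+\xi_{i,j}(t)\quad(1\le j\le n),\qquad x_{i,n+1}:=u_i,\qquad y_i=x_{i,1}.
\end{equation}
All variables are scalar. The functions $f_{i,j}$, the disturbances $\xi_{i,j}$ and the states $x_{i,2},\dots,x_{i,n}$ are unknown to our controller. We drop $i$ when discussing one follower. We write $r_+=\max\{r,0\}$, $\osc(v;J)=\sup_Jv-\inf_Jv$, and $\Pi_n$ for the polynomials of degree at most $n$.

\subsection{Observer Design}
A single observer accounts for all unknown terms together. Remove the initial offset by setting
\[
e(t)=y(t)-y_r(t)-(y(0)-y_r(0))(1-t)_+ .
\]
Then $e(0)=0$, and $e$ is the tracking error for $t\ge1$. As in internal model control \cite{garcia}, the follower subtracts the nominal effect of its own input:
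\begin{equation}
U^{(n)}=u,\qquad U(0)=\dots=U^{(n-1)}(0)=0,\qquad g=U-e .
\end{equation}
We put $u=U=e=g=0$ for $t<0$. The \emph{misfit} on a compact interval $J$ is
\[
E(J)=\min_{p\in\Pi_n}\max_J|g-p| .
\]
It is monotone under inclusion and continuous in the endpoints of $J$. The observer is the minimizing polynomial on a window of variable length. Data-driven windows are a known device in differentiation and forecasting \cite{janabi,seeber,baby}. The rule by which ours shrinks will set the trade-off.

\subsection{Directed Graph}
We assume that every follower can be reached from the leader by a directed path. Fix a spanning tree rooted at the leader, with depth $D$ and parent map $\pa$. Follower $i$ measures $y_i-y_{\pa(i)}$. Except in Section~\ref{sec:relative}, its parent also \emph{relays} the scalar $y_{\pa(i)}-y_r$. Adding the two gives $y_i-y_r$, so the followers can be treated separately. As in \cite{source}, measurements and exchanges are continuous in time, and events concern the actuator.

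\subsection{Problem Formulation}
For $\alpha\ge0$, the truncated variation \cite{lochowski} of a signal on an interval $I$ is
\[
W_\alpha(u;I)=\sup\Big\{\sum_l\big(|u(s_l)-u(s_{l-1})|-\alpha\big)_+:\ s_0<\dots<s_r\text{ in }I\Big\}.
\]
Thus $W_0$ is the actuator travel. Every nondecreasing convex $\Phi$ with $\Phi(0)=0$ has the form $\Phi(r)=\int(r-\alpha)_+\,d\Psi(\alpha)$ for a measure $\Psi$ on $[0,\infty)$. Its \emph{damage} is $\mathcal D_\Phi(u;I)=\int W_\alpha(u;I)\,d\Psi(\alpha)$. For piecewise monotone signals this is the Palmgren--Miner sum of $\Phi$ over the ranges of the rainflow half-cycles, cf.\ \cite{brokate}. We use only the definition and four immediate consequences:
\begin{itemize}
\item[(W1)] $W_{\alpha+\alpha'}(u+v)\le W_\alpha(u)+W_{\alpha'}(v)$.
\item[(W2)] $W_\alpha(rv)=rW_{\alpha/r}(v)$, and hence $W_\alpha(rv)+W_\alpha(r'v)\le W_\alpha((r+r')v)$, for $r,r'>0$.
\item[(W3)] $\sum_J(\osc(v;J)-\alpha)_+\le W_\alpha(v;I)$ for nonoverlapping intervals $J\subset I$.
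\item[(W4)] A step function with successive values $r_l$ has $W_{2\alpha}\le2\sum_l(|r_l|-\alpha)_+$.
\end{itemize}
Two classical facts are also needed. The first is the equivalence of norms on $\Pi_n$, rescaled.

\begin{lemma}\label{markov}
If $p\in\Pi_n$ and $|p|\le A$ on an interval of length $h$, then $|p^{(j)}|\le C_nAh^{-j}$ for $0\le j\le n$ at all points within distance $h$ of that interval.
\end{lemma}

\begin{lemma}\label{spline}
For $0\le j<n$ there is a unique $\varphi_j\in C^{n-1}[0,1]$ whose $n$th derivative is constant on each $[l/n,(l+1)/n)$ and whose derivatives of orders $0,\dots,n-1$ vanish at $0$ and $1$, except that $\varphi_j^{(j)}(0)=1$. The function $\sigma=1-\varphi_0$ increases from $0$ to $1$.
\end{lemma}
\begin{proof}
The boundary conditions prescribe the moments of $\varphi_j^{(n)}$ against $\Pi_{n-1}$. This square linear system is nonsingular, because a polynomial with zero integral on $n$ disjoint intervals has $n$ zeros. By uniqueness, $\sigma$ is the distribution function of the mean of $n$ independent uniform variables on $[0,1]$.
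\end{proof}

\begin{assumption}\label{a1}
Each $f_{i,j}$ is globally $L$-Lipschitz in the maximum norm, each $\xi_{i,j}$ is measurable, $|f_{i,j}(0)+\xi_{i,j}(t)|\le M$, and $|x_{i,j}(0)|\le M$.
\end{assumption}

\begin{assumption}\label{a2}
The signal $y_r$ is $M$-Lipschitz and $|y_r|\le M$.
\end{assumption}

The bounds $L$ and $M$ may be used in the design. Fix $0<\eps\le M$. An \emph{$\eps$-motion} of a follower on $I$ is a solution $x^v$ of \eqref{plant} with $|x^v_1-y_r|\le\eps$ on $I$. It has the actual nonlinearities and disturbances, any initial state, and any bounded measurable input $v$. It may be chosen in hindsight.

\begin{definition}\label{def}
A controller is \emph{$(K,R,B)$-competitive} if the following hold for every follower of every MAS satisfying Assumptions~\ref{a1} and~\ref{a2}. First, $|y-y_r|\le K\eps$ for $t\ge1$. Second, for all $2\le S\le T$, all $\eps$-motions on $[S-1,T]$ and all $\alpha\ge0$,
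\begin{equation}\label{comp}
W_\alpha(u;[S,T])\le W_\alpha(Rv;[S-1,T])+B(1+T-S)(B\eps-\alpha)_+ .
\end{equation}
\end{definition}

Integrating \eqref{comp} gives, for all convex fatigue laws simultaneously,
\begin{equation}\label{damage}
\mathcal D_\Phi(u;[S,T])\le\mathcal D_\Phi(Rv;[S-1,T])+B(1+T-S)\Phi(B\eps).
\end{equation}

\begin{problem}\label{prob}
For a fixed allowance $B$, (i) find the order, as $\eps\to0$, of the infimum $R^*(\eps,K,B)$ of all $R$ for which a causal $(K,R,B)$-competitive controller exists; (ii) decide whether the fixed, relative and switched thresholds can reach it with few updates.
\end{problem}

\section{Event-Triggered Controller Design}\label{design}

Fix $\eta\in(0,1]$ and put
\[
\tau=(1+\eta/8)\eps,\qquad\delta=(2+\eta/2)\eps .
\]
The parameters are $\theta,H\in(0,1/4]$ and a contraction factor $\rho\ge1/\theta$. The controller runs in stages $k=0,1,\dots$. Stage $k$ starts at $t_k$ with window length $h_k$, where $t_0=0$ and $h_0=H$. Write $a_k=t_k-h_k$ and $\ell_k=\theta h_k$.

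\emph{Step 1 (target).} Let $p_k\in\Pi_n$ be the best uniform approximation of $g$ on $[a_k,t_k]$. Let $\bar e_k$ be $e(t_k)$ clipped to $[-2\delta,2\delta]$, and set
\[
P_k=p_k-p_k(t_k)+U(t_k)-\bar e_k .
\]

\emph{Step 2 (input).} On $[t_k,t_{k+1})$ apply $u=U^{(n)}$, where
\begin{equation}\label{input}
U(t)=P_k(t)+\sum_{j=0}^{n-1}\ell_k^{\,j}\,(U-P_k)^{(j)}(t_k)\,\varphi_j\Big(\frac{t-t_k}{\ell_k}\Big).
\end{equation}
This input is piecewise constant with at most $n$ values, all computed at $t_k$.

\emph{Step 3 (trigger).} If $E([a_k,t])\ge\tau$ for some $t\in[t_k,t_k+\ell_k)$, the stage is an \emph{alarm} and $t_{k+1}$ is the first such time. Otherwise the stage is \emph{completed} and $t_{k+1}=t_k+\ell_k$. Then
\begin{equation}\label{trigger}
h_{k+1}=\begin{cases}h_k/\rho&\text{after an alarm},\\ \min\{(1+\theta)h_k,H\}&\text{after a completed stage}.\end{cases}
\end{equation}
An alarm stage may have length zero.

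The design rests on one exchange. An alarm at scale $h$ proves that every $\eps$-motion has changed its input by an amount of order $\eps h^{-n}$. This pays for a correction at scale $h/\rho$, at the price of a factor $\rho^n$. Each alarm that interrupts a correction costs about $2\eps$ in accuracy, and no alarm occurs once the scale is small compared with $\eps/M$.

\subsection{Window-threshold strategy}
Define the full window, the amplitude and the level of stage $k$ by
\[
J_k=[a_k,t_{k+1}],\qquad A_k=\eps h_k^{-n},\qquad\lambda_k=\lfloor\log_\rho(H/h_k)\rfloor .
\]
Then $h_k\le|J_k|\le2h_k$. By \eqref{trigger}, $a_k$ is nondecreasing, so $[a_{k+1},t_{k+1}]\subset J_k$. Induction gives $E(J_k)\le\tau$, with equality for alarms. An alarm raises the level by exactly one, and a completed stage lowers it by zero or one. The next lemma does not use the plant equations.

\begin{lemma}\label{stage}
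There are $\theta$ and $C$, depending only on $n$ and $\eta$, such that every stage satisfies:
\begin{itemize}
\item[(a)] On $[t_k,t_{k+1}]$, $|e|\le\delta(\lambda_k+1)$. If $\lambda_k\ge1$, then also $|e|\le\delta\lambda_k+2E(J_k)+\eta\eps/4$.
\item[(b)] $|p_k^{(n)}-p_{k-1}^{(n)}|\le CA_k$ if $k\ge1$.
\item[(c)] For $s\in(a_k,t_{k+1}]$ and $1\le j\le n$, with $s<t_{k+1}$ if $j=n$,
\[
|(g-p_k)(s)|\le C\eps,\qquad|e(s)|\le C\eps\Big(\frac H{s-a_k}\Big)^{1/2},\qquad|(U-p_k)^{(j)}(s)|\le\frac{C\eps}{(s-a_k)^j}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Here $O(\cdot)$ depends only on $n$. Let $p_k^+$ be the best approximation of $g$ on $J_k$ and $\nu_k=p_k^+-g$, so that $|\nu_k|\le E(J_k)\le\tau$ on $J_k$. We have $|p_k-p_k^+|\le2\tau$ on $[a_k,t_k]$, and Lemma~\ref{markov} gives $g-p_k=O(\eps)$ on $J_k$. Since $[a_k,t_k]\subset J_{k-1}$, also $p_k-p_{k-1}=O(\eps)$ on $[a_k,t_k]$. Hence
\begin{equation}\label{polys}
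(p_k-p_k^+)^{(j)}=O(\eps h_k^{-j}),\qquad(p_k-p_{k-1})^{(j)}=O(\eps h_k^{-j})\qquad\text{on }J_k,
\end{equation}
which proves (b).

Let $\gamma_k=\max_{1\le j<n}\ell_k^{\,j}|(U-p_k)^{(j)}(t_k)|$, with $\gamma_k=0$ if $n=1$. Note that $\gamma_0=0$. If stage $k-1$ was completed, then $(U-p_{k-1})^{(j)}(t_k)=0$ for $1\le j<n$. If it was an alarm, these derivatives are $O((\eps+\gamma_{k-1})\ell_{k-1}^{-j})$ by \eqref{input}, and $\ell_k\le\theta\ell_{k-1}$. In both cases \eqref{polys} gives $\gamma_k=O(\theta(\eps+\gamma_{k-1}))$. For small $\theta$ it follows that $\gamma_k=O(\theta\eps)$ for all $k$. Now \eqref{input} and \eqref{polys} yield, during stage $k$,
\begin{equation}\label{err}
e(t)=e(t_k)-\sigma\,\bar e_k+\nu_k(t)-\nu_k(t_k)+O(\theta\eps),\qquad\sigma=\sigma\Big(\frac{t-t_k}{\ell_k}\Big)\in[0,1].
\end{equation}
Fix $\theta$ so that the remainders in \eqref{err} and in \eqref{err0} below are at most $\eta\eps/4=\delta-2\tau$.

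We prove (a) by induction, together with
\begin{equation}\label{inv}
|e(t_k)|\le\delta\max\{\lambda_k,1\}.
\end{equation}
For $k=0$ both follow from $e(0)=0$ and \eqref{err}. Suppose that \eqref{inv} holds up to $k\ge1$. If $\lambda_k\ge1$, then (a) follows from \eqref{err}. If $\lambda_k=0$, stage $k-1$ was completed and $\lambda_{k-1}\le1$, so neither $e(t_{k-1})$ nor $e(t_k)$ was clipped. Since $t_k-t_{k-1}\le\theta h_k$,
\[
e(t_k)=(p_{k-1}-g)(t_k)-(p_{k-1}-g)(t_{k-1})=\nu_k(t_k)-\nu_k(t_{k-1})+O(\theta\eps).
\]
Substitution in \eqref{err} gives
\begin{equation}\label{err0}
e(t)=\nu_k(t)-\sigma\nu_k(t_k)-(1-\sigma)\nu_k(t_{k-1})+O(\theta\eps),
\end{equation}
so $|e(t)|\le\delta$, and (a) holds. After an alarm, (a) implies \eqref{inv} for $k+1$. After a completed stage, \eqref{err} with $\sigma=1$ gives
\[
|e(t_{k+1})|\le(|e(t_k)|-2\delta)_++\delta\le\delta\max\{\lambda_k-1,1\},
\]
which again implies it.

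It remains to prove the last two bounds in (c). Let $s\ge0$ belong to stage $l\le k$. Then $[a_k,s]\subset J_l\cap J_k$, so $s-a_k\le2h_l$ and $p_l-p_k=O(\eps)$ on $[a_k,s]$. By \eqref{input}, $|(U-p_l)^{(j)}(s)|\le C\eps h_l^{-j}$. Lemma~\ref{markov}, applied to $p_l-p_k$ on $[a_k,s]$, now gives the derivative bound. The bound on $e$ follows from (a) and $\lambda_l+1\le C(H/h_l)^{1/2}$. For $s<0$ we have $e=U=g=0$ on $[a_k,s]$, and the same argument applies with $p_l=0$.
\end{proof}

Fast corrections excite the nonlinearities and might cause further alarms by themselves. The next lemma excludes this. The corrections in a window are fast only near its left end, where their effect is integrable.

\begin{lemma}\label{window}
There are $H=H(n,L,\eta)$ and $C=C(n,\eta)$ with the following property. Let $J=[a,b]\subset J_k$ have length $h>0$, let $v$ be bounded and measurable, and let $\mu\ge0$. Suppose that absolutely continuous $\psi_1,\dots,\psi_n$ satisfy, almost everywhere on $J$,
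\[
\dot\psi_j=\psi_{j+1}+q_j,\qquad\psi_{n+1}:=u-v,\qquad|q_j|\le L\max_{l\le j}|\psi_l|+\mu .
\]
Put $\nu=\psi_1-e$, $\|\nu\|=\max_J|\nu|$, $\eps'=\eps+\|\nu\|$ and $Z=\mu h+h^n\osc(v;J)$. Then
\begin{gather}
E(J)\le\|\nu\|+\eta\eps'/32+CZ,\label{w1}\\
|p_k^{(n)}-v(b)|\le Ch^{-n}(\eps'+Z),\qquad|\psi_j(b)|\le Ch^{1-j}(\eps'+Z)\quad(2\le j\le n).\label{w2}
\end{gather}
\end{lemma}

\begin{proof}
Use the weights $\omega_j(s)=H^{1/2}(s-a)^{1/2-j}$. Since $h\le2H<1$, they satisfy
\[
\omega_{j-1}\le2H\omega_j\le\omega_j,\quad\int_s^b\omega_j\le2\omega_{j-1}(s)\quad(j\ge2),\qquad h^{1-j}\le(s-a)^{1-j}\le2\omega_j,\qquad\int_J\omega_1\le3H .
\]
The number $X=\max_{j\le n}\sup_{(a,b]}|\psi_j|/\omega_j$ is finite, and $|q_j|\le LX\omega_j+\mu$.

Set $\zeta_j=\psi_j-(U-p_k)^{(j-1)}$ for $j\le n$, and $\zeta_{n+1}=p_k^{(n)}-v$. Then $\dot\zeta_j=\zeta_{j+1}+q_j$. Moreover $\zeta_1=p_k-g+\nu$, so $|\zeta_1|\le C\eps'$. Let $Q\in\Pi_n$ satisfy $Q^{(j-1)}(b)=\zeta_j(b)$ for $1\le j\le n+1$, and let $r_j=\zeta_j-Q^{(j-1)}$. Then
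\[
r_j(b)=0,\qquad\dot r_j=r_{j+1}+q_j\quad(j\le n),\qquad|r_{n+1}|\le\osc(v;J).
\]
Put $Y=LHX+Z$. Integrating backwards from $b$, successively for $j=n,\dots,1$, gives
\[
|r_j|\le C\big(LX\omega_{j-1}+\mu h+h^{n+1-j}\osc(v;J)\big)\le CY\omega_j\quad(2\le j\le n),\qquad|r_1|\le CY .
\]
Thus $|Q|\le C(\eps'+Y)$ on $J$, and Lemma~\ref{markov} gives
\begin{equation}\label{Q}
|Q^{(j-1)}|\le C(\eps'+Y)h^{1-j}\qquad(1\le j\le n+1).
\end{equation}
For $2\le j\le n$ we have $\psi_j=r_j+Q^{(j-1)}+(U-p_k)^{(j-1)}$, while $\psi_1=e+\nu$. By Lemma~\ref{stage}(c) and $a\ge a_k$, therefore, $X\le C(\eps'+LHX+Z)$. For small $LH$ this implies $X\le C(\eps'+Z)$ and $Y\le C(LH\eps'+Z)$.

Since $g=(p_k-Q)+\nu-r_1$, a further reduction of $H$ gives \eqref{w1}. Evaluating \eqref{Q} and Lemma~\ref{stage}(c) at $b$ gives \eqref{w2}.
\end{proof}

From now on $\theta$ and $H$ are fixed by these two lemmas.

\begin{theorem}\label{upper}
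Let Assumptions~\ref{a1} and~\ref{a2} hold, with relaying. There are $C_0$ and $C$, depending only on $n,L,\eta$, such that the following holds. If $\rho\ge1/\theta$ and the integer $m\ge1$ satisfy $\rho^m\ge C_0M/\eps$, then the controller \eqref{input}, \eqref{trigger} is
\[
\big((2+\eta)m,\ C\rho^n,\ C\big)\text{-competitive}.
\]
The plant states, the inputs and the number of updates per unit time are bounded, so Zeno behavior does not occur. If $2\le S\le T$ and some $\eps$-motion on $[S-1,T]$ has a piecewise constant input with $N_v$ jumps, then the number of updates in $[S,T]$ is at most
\begin{equation}\label{count}
C(1+T-S)+C(1+N_v)\,m\ln\rho .
\end{equation}
\end{theorem}

With the smallest admissible $\rho$, the wear factor is $O((M/\eps)^{n/m})$ and $m\ln\rho=O(m+\ln(M/\eps))$, uniformly in $m$.

\begin{proof}
Positive constants $c,C$ depend only on $n,L,\eta$.

\emph{1) Accuracy and boundedness.} For $t\ge0$, the vector $\psi=(e,x_2,\dots,x_n)$ satisfies the hypothesis of Lemma~\ref{window} with $v=0$, $\nu=0$ and $\mu=(4+3L)M$. Continue it to negative times with $q_j=0$. Then $|\nu(t)|\le2M|t|$ on $[-1,0]$, so $|\nu|\le2Mh_k$ on $J_k$. By \eqref{w1}, there is $c_0\in(0,H]$ such that
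\begin{equation}\label{floor}
h_k\le c_0\eps/M\quad\Longrightarrow\quad E(J_k)\le\eta\eps/8<\tau .
\end{equation}
Take $C_0=H/c_0$. A stage of level $m$ has $h_k\le H\rho^{-m}\le c_0\eps/M$ and is not an alarm. Hence $\lambda_k\le m$ for all $k$. Lemma~\ref{stage}(a) gives $|e|\le m\delta$ at levels below $m$, and $|e|\le m\delta+\eta\eps/2$ at level $m$. Thus $|e|\le(2+\eta)m\eps$.

By \eqref{floor}, every $h_k$ is at least $h_*=c_0\eps/(\rho M)$. At most $m$ alarms are consecutive, and each completed stage lasts at least $\theta h_*$. This bounds the number of updates per unit time and shows that $t_k\to\infty$. Applying \eqref{w2} on $[t-h_*,t]$, together with Lemma~\ref{stage}(c), gives
\begin{equation}\label{states}
|x_j(t)|\le C\eps h_*^{1-j}\qquad(2\le j\le n+1),
\end{equation}
where $x_{n+1}=u$.

\emph{2) Comparison with an $\eps$-motion.} Fix $2\le S\le T$ and an $\eps$-motion on $[S-1,T]$. Lemma~\ref{window} applies on this interval to $\psi=x-x^v$, with $\mu=0$ and $|\nu|=|y_r-x_1^v|\le\eps$. For an alarm with $J_k\subset[S-1,T]$, \eqref{w1} gives $\tau\le\eps+\eta\eps/16+CZ$. Therefore
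\begin{equation}\label{cert}
A_k\le C\osc(v;J_k).
\end{equation}
For a completed stage with $I_k=[t_k,t_{k+1}]\subset[S-1,T]$, \eqref{w2} on $I_k$ gives
\begin{equation}\label{follow}
|p_k^{(n)}-v(t_{k+1})|\le C\big(A_k+\osc(v;I_k)\big).
\end{equation}

\emph{3) Overlap of alarm windows.} Let $k_1<\dots<k_r$ be alarms whose windows contain a common point $s$, and let $1<l<r$. Since $a_k$ is nondecreasing,
\[
s\ge a_{k_l+1}=t_{k_l+1}-h_{k_l}/\rho,\qquad a_{k_l}\ge a_{k_{l-1}+1}\ge s-h_{k_{l-1}}/\rho .
\]
Hence $h_{k_l}\le|J_{k_l}|\le(h_{k_l}+h_{k_{l-1}})/\rho$, that is,
\begin{equation}\label{overlap}
h_{k_l}\le h_{k_{l-1}}/(\rho-1)\qquad(1<l<r).
\end{equation}
Alarms satisfy $H\rho^{-m}<h_k\le H$, and $\rho-1\ge\max\{3,\sqrt\rho\}$. In particular $r\le2m+1$.

\emph{4) Summing the amplitudes.} Let $\mathcal K=\{k:t_k\in[S-H,T]\}$ and
\[
F(\alpha;S)=\sum_{k\in\mathcal K}(A_k-\alpha)_+ .
\]
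A stage in $\mathcal K$ with $h_k=H$ follows a completed stage of length at least $\theta H/2$. There are at most $C(1+T-S)$ such stages. For any other $k\in\mathcal K$, let $j<k$ be the last alarm. Then
\[
h_k=(1+\theta)^{k-j-1}h_j/\rho,\qquad t_k-t_{j+1}=h_k-h_{j+1}<H .
\]
So $j$ belongs to the set $\mathcal A$ of alarms with $t_{j+1}\in[S-2H,T]$, whose windows lie in $[S-1,T]$. Because $(qr-\alpha)_+\le q(r-\alpha)_+$ for $0\le q\le1$, the stages assigned to $j$ contribute at most $C(\rho^nA_j-\alpha)_+$ to $F$.

Go through $\mathcal A$ in order of increasing $|J_j|$, and keep a window if it is disjoint from those already kept. Call the resulting set $\mathcal A^*$. Each $J_j$, $j\in\mathcal A$, meets a kept window $J_{j^*}$ that is no longer than itself. It then contains an endpoint of $J_{j^*}$, and $h_j\ge h_{j^*}/2$. By \eqref{overlap}, the sum of $(\rho^nA_j-\alpha)_+$ over all such $j$ for one endpoint is at most $3((2\rho)^nA_{j^*}-\alpha)_+$. Consequently
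\begin{equation}\label{F1}
F(\alpha;S)\le C(1+T-S)(C\eps-\alpha)_++C\sum_{j\in\mathcal A^*}\big((2\rho)^nA_j-\alpha\big)_+ .
\end{equation}
The kept windows are disjoint, so \eqref{cert}, (W3) and (W2) give
\begin{equation}\label{F2}
F(\alpha;S)\le C(1+T-S)(C\eps-\alpha)_++W_\alpha(C\rho^nv;[S-1,T]).
\end{equation}

\emph{5) Wear.} Many small updates can form one large fatigue cycle, so \eqref{F2} alone does not suffice. Let $t\in[S,T]\cap[t_k,t_{k+1})$, and let $k^-$ be the last completed stage before $k$. Along consecutive alarms the windows shrink by the factor $\rho\ge4$. Hence $k^-$ exists, $t_{k+1}-t_{k^-}\le\frac73\theta H<H$, and $k^-,k\in\mathcal K$. For the same reason, Lemma~\ref{stage}(b),(c) give
\[
|u(t)-p_{k^-}^{(n)}|\le C\sum_{k^-<j\le k}A_j\le CA_k .
\]
Now decompose
\[
u(t)=v(t_{k^-+1})+\big[p_{k^-}^{(n)}-v(t_{k^-+1})\big]+\big[u(t)-p_{k^-}^{(n)}\big].
\]
The first term is $v$ composed with a nondecreasing map, so its truncated variations do not exceed those of $v$. The second takes one value per completed stage and obeys \eqref{follow}. The third takes at most $n$ values per stage. By (W1) and (W4),
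\begin{equation}\label{assemble}
W_\alpha(u;[S,T])\le W_{\alpha/5}(v;[S-1,T])+CF(\alpha/C;S)+C\sum_k\big(\osc(v;I_k)-\alpha/C\big)_+ ,
\end{equation}
where the sum runs over completed stages with $I_k\subset[S-1,T]$. With (W3), \eqref{F2} and (W2), this is \eqref{comp} for $R=C\rho^n$ and $B=C$.

\emph{6) Updates.} By \eqref{cert}, each window of $\mathcal A$ contains a jump of $v$. Part 3 then gives $|\mathcal A|\le(2m+1)N_v$, and $\mathcal K$ contains at most $|\mathcal A|+1$ alarms. The increments $\ln(h_{k+1}/h_k)$, $k\in\mathcal K$, sum to at most $(m+1)\ln\rho$. An alarm contributes $-\ln\rho$. A completed stage with $h_{k+1}<H$ contributes $\ln(1+\theta)$. The remaining stages contribute nonnegative amounts and number at most $C(1+T-S)$. Since there are at most $n|\mathcal K|$ updates, \eqref{count} follows.
\end{proof}

\subsection{Limits of all causal strategies}
In this subsection a causal controller is any deterministic rule that produces locally bounded measurable inputs and determines them on $[0,t]$ from the model and from all states, disturbances and leader values on $[0,t]$. Put $\beta=1+3B^2$. Taylor's formula and Lemma~\ref{markov} give the following fact.
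\begin{itemize}
\item[(T)] Suppose that $y^{(n)}=u-\kappa$ with $\kappa$ constant, $|y|\le K\eps$ and $\osc u\le\beta\eps$ on a unit interval. Then $|u-\kappa|$ and all $|y^{(j)}|$, $j<n$, are at most $C_n(\beta+K)\eps$ there.
\end{itemize}

\begin{theorem}\label{lower}
For $\eta\in(0,1]$ there is $c=c(n,\eta)>0$ with the following property. Let $m\ge0$ be an integer, $K\le(2-\eta)(m+1)$, and $\Gamma:=cM/(\beta\eps)\ge2^m$. If a causal controller is $(K,R,B)$-competitive, then
\[
m\ge1\qquad\text{and}\qquad R\ge c\,\Gamma^{n/m}.
\]
This holds even if competitiveness is required only for undisturbed integrator chains, $C^\infty$ leaders and piecewise constant $v$.
\end{theorem}

\begin{proof}
The leader will climb steps of height $2\eps$ at increasing speed. In hindsight the last step can be ignored, but a causal controller cannot tell which step is the last.

Take $y^{(n)}=u$ with zero initial state. Let $\varrho=\Gamma^{1/m}\ge2$, or $\varrho=2$ if $m=0$. Define
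\[
\ell_k=c_1\beta^{-1}\varrho^{-k},\qquad s_0=3,\qquad s_{k+1}=s_k+\ell_k\qquad(0\le k\le m),
\]
where $c_1=c_1(n,\eta)\le1/2$ is chosen below, so that $s_{m+1}\le4$. Let $\chi$ be smooth, with $0\le\chi'\le3$, $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1/2,\infty)$. Extend $\sigma$ by $0$ on the left and by $1$ on the right. For $0\le k\le m$ put
\[
y_{r,k}(t)=2\eps\sum_{j\le k}\chi\Big(\frac{t-s_j}{\ell_j}\Big),\qquad V_k(t)=\eps+2\eps\sum_{j<k}\sigma\Big(2\,\frac{t-s_j}{\ell_j}-1\Big).
\]
If $c\le c_1/6$, then $|\dot y_{r,k}|\le6\eps/\ell_m\le M$ and $|y_{r,k}|\le2(m+1)\eps\le2\Gamma\eps\le M$. So Assumption~\ref{a2} holds. Also $|V_k-y_{r,k}|\le\eps$ at all times, so $V_k$ is the output of an $\eps$-motion. Its input $v_k=V_k^{(n)}$ is piecewise constant, with $v_0=0$ and $W_0(v_k)\le C\eps\varrho^{-n}\ell_k^{-n}$. In this proof $C$ depends only on $n$.

Run the controller with the leader $y_{r,m}$. The value $y(3)$ does not change if all leaders are replaced by their negatives, so by symmetry we may assume $y(3)\le0$. Up to time $s_{k+1}$ the run coincides with the run for $y_{r,k}$. Applying \eqref{comp} to the latter, with $\alpha=0$ and $[S,T]=[2,4]$, gives
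\begin{equation}\label{oscs}
\osc(u;[2,s_1])\le\beta\eps,\qquad\osc(u;[2,s_{k+1}])\le\beta\eps+CR\eps\varrho^{-n}\ell_k^{-n}\quad(1\le k\le m).
\end{equation}
By (T) on $[2,3]$, the numbers $|u(3)|$ and $|y^{(j)}(3)|$, $j<n$, are at most $C(\beta+K)\eps$. Integrate $y^{(n)}=u$ a total of $n-1$ times from time $3$, using \eqref{oscs} and $s_{m+1}-s_j\le2\ell_j$. On $[s_k,s_{k+1}]$ this gives
\[
|\dot y|\le C(\beta+K)\eps+CR\eps\varrho^{-n}\sum_{j=1}^k\ell_j^{-1}.
\]
Accuracy requires $y(s_{m+1})\ge2(m+1)\eps-K\eps\ge\eta(m+1)\eps$. One more integration therefore yields
\[
\eta(m+1)\le C(\beta+K)\ell_0+CmR\varrho^{-n}.
\]
Since $(\beta+K)\ell_0\le3c_1(m+1)$, a small $c_1$ makes the first term at most $\eta(m+1)/2$. This is impossible for $m=0$. For $m\ge1$ it gives $R\ge\eta\varrho^n/(2C)$.
\end{proof}

The proof uses only oscillations of $u$. For $\Phi(r)=r^p$ with $p\ge1$, we have $(\osc u)^p\le\mathcal D_\Phi(u)$ and $\mathcal D_\Phi(v)\le W_0(v)^p$. Thus the bound persists, with another $c$, if only \eqref{damage} is required for one such $\Phi$. Knowing the fatigue exponent does not improve the order of $R$.

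\begin{corollary}[Accuracy--wear law]\label{law}
Fix $n,L,M$, and let $\eps\to0$ in Problem~\ref{prob}, with relaying.
\begin{itemize}
\item[(i)] For fixed $K<2$ and any fixed $B$, $R^*=\infty$ for all small $\eps$.
\item[(ii)] For fixed $K\in(2m,2m+2)$ with $m\ge1$ an integer, and fixed $B\ge B_0(n,L,K)$,
\[
R^*(\eps,K,B)=\Theta\big(\eps^{-n/m}\big).
\]
\item[(iii)] For fixed $B\ge B_0(n,L)$ and $K(\eps)>0$, $R^*(\eps,K(\eps),B)$ stays bounded if and only if $\liminf K(\eps)/\ln(1/\eps)>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{lower} with $m=0$. For (ii), choose $\eta$ with $(2+\eta)m\le K\le(2-\eta)(m+1)$ and apply both theorems. For (iii), take $\eta=1$. If the lower limit is positive, Theorem~\ref{upper} with $m=\lfloor K/3\rfloor$ admits a bounded $\rho$. If $K/\ln(1/\eps)\to0$ along a sequence, Theorem~\ref{lower} eventually applies with $m=\lceil K\rceil$, and $\Gamma^{n/m}\to\infty$.
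\end{proof}

\subsection{Fixed-, relative- and switched-threshold strategies}
The strategies of \cite{xing,source} hold a sample $u$ of a signal $w$ and refresh it when $|w-u|\ge\Theta(u)$. The fixed threshold is $\Theta(u)=\pi$, and the relative threshold is $\Theta(u)=\Delta|u|+\pi^*$, with positive parameters. The switched threshold uses one of these for $|u|<G$ and the other for $|u|\ge G$. We let $w$ be any causally generated signal that is continuous in time, and we let all parameters depend on $\eps$. Each update then changes $u$ by exactly $\Theta(u)$.

\begin{theorem}\label{static}
There is $c=c(n)>0$ with the following property. Suppose that one of these strategies is $(K,R,B)$-competitive for some finite $R$, and that $(\beta+K)\eps\le cM$. Then there is an integrator chain with a single load change that can be tracked exactly with one update, but on which the strategy makes at least $M/(64\beta\eps)$ updates in $[3,4]$.
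\end{theorem}

\begin{proof}
Let $\Omega$ be one of $[M/8,M/4]$ and $[M/2,M]$ that does not contain $G$, and let $\kappa$ be its midpoint. On $\Omega$ the threshold varies by a factor of at most two. Take $y_r=0$, zero initial state and $y^{(n)}=u+\xi_n$, with $\xi_n=-\kappa$ on $[0,3]$ and $\xi_n=-\kappa'$ afterwards. The input $v=-\xi_n$ tracks exactly.

First let $\kappa'\in\{\kappa,\kappa+\gamma\}$, where $\gamma=\eps/(1+R)$. By \eqref{comp}, $W_0(u)\le\beta\eps$ on every unit interval in $[2,\infty)$. By (T), $|u-\kappa|\le M/32$ for $t\ge2$, provided that $c$ is small. The two runs agree up to time $3$. If neither had a later update, their outputs would differ by $\gamma(t-3)^n/n!$, which is unbounded. So some update starts from a value in $\Omega$ and has size at most $\beta\eps$. Hence $\Theta\le2\beta\eps$ throughout $\Omega$.

Now let $\kappa'=0$. The value $u(3)$ is unchanged and lies at distance at least $M/32$ from the complement of $\Omega$. If $u$ stayed in $\Omega$ on $[3,4]$, the $n$th difference of $y$ with step $1/n$ would be at least $n^{-n}M/8$. It is at most $2^nK\eps$, a contradiction for small $c$. So $u$ leaves $\Omega$, in updates of size at most $2\beta\eps$.
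\end{proof}

On the same run, \eqref{count} bounds the updates of the window-threshold strategy by $O(m+\ln(M/\eps))$. This answers Problem~\ref{prob}(ii). A threshold that depends only on the held value must be small to be gentle under a steady load, and it is then too small when the load changes.

\subsection{Relative measurements only}\label{sec:relative}
Without relaying, a follower sees the corrections of its ancestors as movements of its reference. We show that their effect can be charged to the benchmarks of those ancestors. Write $l\prec i$ if follower $l$ is a proper ancestor of $i$, and $l\preceq i$ to include $l=i$.

\begin{theorem}\label{network}
Let Assumptions~\ref{a1} and~\ref{a2} hold. There are $\Lambda=\Lambda(n,L)\ge2$ and $C=C(n,L,D)$ with the following property. Let follower $i$, at depth $d_i$, run \eqref{input}, \eqref{trigger} with $\eta=1$ and $\rho=1/\theta$, with $y_{\pa(i)}$ in place of $y_r$, and with $\eps_i=\Lambda^{d_i-1}\eps$ in place of $\eps$. Then the plant states and inputs are bounded, Zeno behavior does not occur, and
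\[
|y_i(t)-y_r(t)|\le C\eps\ln(2M/\eps)\qquad(t\ge1).
\]
For $D+1\le S\le T$, $\alpha\ge0$ and any $\eps$-motions on $[S-D,T]$ with inputs $v_l$, $l\preceq i$,
\[
W_\alpha(u_i;[S,T])\le\sum_{l\preceq i}W_\alpha(Cv_l;[S-D,T])+C(1+T-S)(C\eps-\alpha)_+ .
\]
For fixed $M$, no causal controllers satisfy such a wear bound with $C$ independent of $\eps$ and error $o(\eps\ln(1/\eps))$.
\end{theorem}

\begin{proof}
Suppose that $|y_{\pa(i)}|$ and $|\dot y_{\pa(i)}|$ are at most $CM$. Part 1 of the proof of Theorem~\ref{upper} applies with $M$ enlarged by a constant factor and with some $m\le C\ln(2M/\eps)$. It gives $|e_i|\le C\eps\ln(2M/\eps)\le CM$. By \eqref{states}, $|y_i|$ and $|\dot y_i|$ are then at most $CM$. Induction on the depth proves boundedness, the exclusion of Zeno behavior and the error bound.

For the wear bound, depth one is covered by Theorem~\ref{upper}. Let $d_i\ge2$ and $S\ge d_i+1$. For $t\ge1$,
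\[
\Xi:=y_{\pa(i)}-y_r=\sum_{l\prec i}e_l,\qquad\text{and}\qquad\eps\le\sum_{l\prec i}\eps_l\le2\eps_i/\Lambda .
\]
Let $J=[a,b]\subset[S-1,T]$, of length $h$, be an alarm window or a completed stage of follower $i$. Let $h_J$ be the smallest window length among the stages of its ancestors that meet $J$. Cut $J$ into at most $1+2h/h_J$ pieces of length at most $h_J/2$. If a piece ends in stage $k$ of ancestor $l$, then $s-a_k\ge h_k/2$ on that piece. Writing $e_l=(U-p_k)+(p_k-g)$ and using Lemma~\ref{stage}(c), we obtain
\[
\osc(e_l;J)\le C'\eps_l(1+h/h_J),\qquad|e_l(b)|\le C'\eps_l(H/h_J)^{1/2},
\]
where constants $C'$ depend only on $n$ and $L$.

Apply Lemma~\ref{window} to $\psi=x_i-x_i^{v}$, with $\Xi(b)$ subtracted from the first component. Then $\mu=L|\Xi(b)|$ and $\nu=\Xi-\Xi(b)+y_r-x_{i,1}^v$, so
\begin{equation}\label{nu}
\|\nu\|+\mu h\le C'(\eps_i/\Lambda)(1+h/h_J).
\end{equation}
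Define
\[
o(J)=\osc(v_i;J)+\begin{cases}\eps h_J^{-n}&\text{if }h\ge h_J,\\0&\text{if }h<h_J.\end{cases}
\]
We claim that \eqref{cert} and \eqref{follow} hold for follower $i$ with $o$ in place of $\osc$. If $h<h_J$, a large $\Lambda$ in \eqref{nu} ensures $\|\nu\|+C\mu h\le\eps_i$, with the constant of \eqref{w1}, and the earlier arguments apply. If $h\ge h_J$, then \eqref{cert} holds because $A_k\le2^n\eps_ih_J^{-n}$, and \eqref{follow} follows from \eqref{w2} and \eqref{nu}.

A stage with window length $h_k$ lasts less than $h_k$. It therefore meets at most two nonoverlapping intervals of length at least $h_k$. Let $F_l$ be the function $F$ of follower $l$. For nonoverlapping intervals $J$ as above,
\[
\sum_J(o(J)-2\alpha)_+\le W_\alpha(v_i;[S-1,T])+2\sum_{l\prec i}F_l(\alpha;S-1).
\]
Use this in \eqref{F1} and in \eqref{assemble}, again with $o$ in place of $\osc$. Both $F_i(\alpha;S)$ and $W_\alpha(u_i;[S,T])$ are then at most
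\[
W_\alpha(Cv_i;[S-1,T])+C\sum_{l\prec i}F_l(\alpha/C;S-1)+C(1+T-S)(C\eps-\alpha)_+ .
\]
Induction on the depth, starting from \eqref{F2}, proves the wear bound.

Finally, for a child of the leader the sum over $l\preceq i$ has a single term. The motions in the proof of Theorem~\ref{lower} exist for all $t\ge0$. That proof therefore applies after a delay of $D-1$ time units, and the last assertion follows as in Corollary~\ref{law}(iii).
\end{proof}

\section{Illustrative Example}\label{example}

This example is analytical. Take the topology of \cite{source}, with edges $0\to2$, $2\to1$, $2\to3$ and $1\to4$, and the followers
\[
\dot x_{i,1}=x_{i,2}+0.8\sin x_{i,1}+\xi_{i,1},\qquad\dot x_{i,2}=u_i-0.5\sin x_{i,1}\cos x_{i,2}+\xi_{i,2}.
\]
Here $n=2$, $L=1$ and $D=3$. With $\dot\Delta_k=\dot U(t_k)-\dot p_k(t_k)$, the input \eqref{input} takes the values
\[
\ddot p_k-\frac{4\bar e_k}{\ell_k^2}-\frac{3\dot\Delta_k}{\ell_k}\qquad\text{and}\qquad\ddot p_k+\frac{4\bar e_k}{\ell_k^2}+\frac{\dot\Delta_k}{\ell_k}
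\]
on the two halves of a stage. Table~\ref{tab} lists the guarantees with relaying and the smallest admissible $\rho$. They are of optimal order over the class defined by Assumptions~\ref{a1} and~\ref{a2}.

\begin{table}[h]
\centering
\caption{Orders of the optimal factors for second-order followers.}\label{tab}
\begin{tabular}{cccc}
\toprule
Accuracy factor & Contraction $\rho$ & Travel factor $R$ & Damage factor for $\Phi(r)=r^3$\\
\midrule
$K<2$ & -- & $\infty$ & $\infty$\\
$2<K<4$ & $\eps^{-1}$ & $\eps^{-2}$ & $\eps^{-6}$\\
$4<K<6$ & $\eps^{-1/2}$ & $\eps^{-1}$ & $\eps^{-3}$\\
$6<K<8$ & $\eps^{-1/3}$ & $\eps^{-2/3}$ & $\eps^{-2}$\\
$K\asymp\ln(1/\eps)$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Relaxing the error bound from $2.1\eps$ to $3.9\eps$ does not change the order of the wear factor. Relaxing it from $3.9\eps$ to $4.1\eps$ reduces that order to its square root. Without relaying, the last row remains valid in the sense of Theorem~\ref{network}. Follower $4$, for instance, is then compared with the benchmarks of followers $2$, $1$ and $4$.

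\section{Conclusion}\label{conclusion}

For globally Lipschitz strict-feedback followers with bounded disturbances, a leader of bounded output and speed, and relaying, the lifespan question of \cite{source} has a sharp answer in the sense of Definition~\ref{def}. The optimal wear factor has order $\eps^{-n/\lfloor K/2\rfloor}$ for every fixed $K>2$ that is not an even integer, and it is bounded exactly when $K$ is at least logarithmic in $1/\eps$. Triggering on the misfit of a polynomial attains this law with a logarithmic overhead in updates. The three usual thresholds, acting on a continuous signal, cannot do both.

The exact order at even integers $K$ remains open. So does the analogue of Corollary~\ref{law}(ii) without relaying, and the constants in Theorem~\ref{network} grow at least exponentially with the depth. Our controller bounds the number of updates per unit time, but it has no uniform dwell time, since an alarm may closely follow an update. Measurement noise, unknown input gains and nonlinearities that are only locally Lipschitz are not treated.

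\begin{thebibliography}{99}
\bibitem{astrom} K. J. \AA str\"om and B. Bernhardsson, ``Comparison of periodic and event based sampling for first-order stochastic systems,'' \emph{IFAC Proceedings Volumes}, vol. 32, no. 2, pp. 5006--5011, 1999.
\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 9, pp. 1680--1685, 2007.
\bibitem{girard} A. Girard, ``Dynamic triggering mechanisms for event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 7, 2015.
\bibitem{xing} L. Xing, C. Wen, Z. Liu, H. Su, and J. Cai, ``Event-triggered adaptive control for a class of uncertain nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 4, pp. 2071--2076, 2017.
\bibitem{source} Z. Wang, Y. Gao, A. I. Rikos, N. Pang, and Y. Ji, ``Fixed-relative-switched threshold strategies for consensus tracking control of nonlinear multiagent systems,'' arXiv:2411.19571, 2024.
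\bibitem{wang26} Z. Wang, B. Li, K. H. Johansson, and A. I. Rikos, ``On optimal event-triggered distributed control for stochastic multi-agent systems via reinforcement learning,'' arXiv:2607.17635, 2026.
\bibitem{lanza} L. Lanza, D. Dennst\"adt, K. Worthmann, P. Schmitz, G. D. \c{S}en, S. Trenn, and M. Schaller, ``Sampled-data funnel control and its use for safe continual learning,'' \emph{Systems \& Control Letters}, vol. 192, 105892, 2024.
\bibitem{schaa} J. Schaa and T. Berger, ``Event-triggered funnel control for output reference tracking of unknown nonlinear systems,'' arXiv:2610.22153, 2026.
\bibitem{goel} G. Goel and B. Hassibi, ``Competitive control,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 9, 2023.
\bibitem{barnoy} A. Bar-Noy, Y. Mansour, and B. Schieber, ``Competitive dynamic bandwidth allocation,'' in \emph{Proc. ACM Symposium on Principles of Distributed Computing}, 1998.
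\bibitem{yi} K. Yi and Q. Zhang, ``Multidimensional online tracking,'' \emph{ACM Trans. Algorithms}, vol. 8, no. 2, 2012.
\bibitem{sleator} D. D. Sleator and R. E. Tarjan, ``Amortized efficiency of list update and paging rules,'' \emph{Commun. ACM}, vol. 28, no. 2, pp. 202--208, 1985.
\bibitem{davies} P. L. Davies and A. Kovac, ``Local extremes, runs, strings and multiresolution,'' \emph{Ann. Statist.}, vol. 29, no. 1, 2001.
\bibitem{garcia} C. E. Garcia and M. Morari, ``Internal model control. A unifying review and some new results,'' \emph{Ind. Eng. Chem. Process Des. Dev.}, vol. 21, no. 2, 1982.
\bibitem{janabi} F. Janabi-Sharifi, V. Hayward, and C.-S. J. Chen, ``Discrete-time adaptive windowing for velocity estimation,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 8, no. 6, 2000.
\bibitem{seeber} R. Seeber and H. Haimovich, ``Optimal robust exact differentiation via linear adaptive techniques,'' arXiv:2111.12638, 2021.
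\bibitem{baby} D. Baby and Y.-X. Wang, ``Online forecasting of total-variation-bounded sequences,'' arXiv:1906.03364, 2019.
\bibitem{lochowski} R. M. \L ochowski and P. Mi\l o\'s, ``On truncated variation, upward truncated variation and downward truncated variation for diffusions,'' \emph{Stochastic Process. Appl.}, vol. 123, no. 2, 2013.
\bibitem{brokate} M. Brokate, K. Dre\ss ler, and P. Krej\v{c}\'{\i}, ``Rainflow counting and energy dissipation for hysteresis models in elastoplasticity,'' \emph{Eur. J. Mech. A/Solids}, vol. 15, no. 4, pp. 705--737, 1996.
\end{thebibliography}

\end{document}
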